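\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Qad}{\mathbf{Q}_{ad}}
\newcommand{\Vh}{\mathbb{V}_h}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title[Error bounds for fractional control with Dirac measures]{Sharp and second-order error bounds for the optimal control of fractional diffusion with Dirac measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the control of the amplitudes of finitely many interior point sources for the spectral fractional Laplacian $(-\Delta)^s$, $s\in(\frac d4,1)$, on a convex polytope in dimension $d\in\{2,3\}$. We use linear finite elements on quasiuniform meshes. For the scheme of Ot\'arola and Salgado, with an even mollifier and a sufficiently large truncation parameter, the controls converge with order $\min\{2s-\frac dp,4s-d\}$ if the desired state is in $L^2$ globally and in $L^p$, $p\geq2$, near the sources. This order cannot be improved in general, and for bounded data it doubles the known one. The proof rests on an interior maximum-norm error bound without logarithmic factors. We then introduce a second scheme, which keeps the Riesz kernel exactly. Its controls, states (in $L^2$), and optimal values converge with order two for every square integrable desired state.
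\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Fix $d\in\{2,3\}$, a bounded, open, convex polytope $\Omega\subset\mathbb{R}^d$, an exponent $s\in(\frac d4,1)$, and a set $\calD\subset\Omega$ of $\ell$ points. For $u_\Omega\in L^2(\Omega)$ and $\alpha>0$, we are interested in minimizing
\begin{equation}\label{eq:cost}
 J(u,\bq)\coloneqq\frac12\|u-u_\Omega\|_{L^2(\Omega)}^2+\frac\alpha2|\bq|^2
\end{equation}
among the pairs $(u,\bq)$ that satisfy
\begin{equation}\label{eq:state}
 (-\Delta)^su=\sum_{z\in\calD}q_z\delta_z\quad\text{in }\Omega,
 \qquad
 \bq=\{q_z\}_{z\in\calD}\in\Qad\coloneqq\prod_{z\in\calD}[a_z,b_z].
\end{equation}
Here $(-\Delta)^s$ is the spectral power of the Dirichlet Laplacian, $\delta_z$ is the Dirac measure at $z$, and $a_z<b_z$ are real numbers.

Ot\'arola and Salgado \cite{OS} discretized this problem by applying the method of Salgado and Sawyer \cite{SS} to mollified sources. Their main result \cite[Theorem 5]{OS} bounds the error in the control, and the $L^2(\Omega)$-error in the state, by $\mathcal{O}(h^{2s-d/2-\delta})$ for every $\delta>0$. For the state equation alone and $d=2$, the loss of $\delta$ is removed in \cite{OS2}. In \cite[Remark 1]{OS} the rate is contrasted with the bound $\mathcal{O}(h^2|\log h|^3)$ for the local problem in two dimensions \cite{O}, and local $L^\infty$-error bounds for the fractional equation are posed as an open problem. We obtain the following results on quasiuniform meshes.

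\begin{enumerate}
\item[(a)] For the method of \cite{SS}, with the parameters in \eqref{eq:parameters}, the error at an interior point is $\mathcal{O}(h^{2s-d/p})$ if the right-hand side is in $L^2(\Omega)$ and is in $L^p$ near that point, $2\leq p\leq\infty$ (Theorem~\ref{thm:pointwise}).
\item[(b)] For the scheme of \cite{OS}, with these parameters and an even mollifier, the state error is $\mathcal{O}(h^{2s-d/2})$. If $u_\Omega$ is in $L^p$ near $\calD$, the control error is $\mathcal{O}(h^{\min\{2s-d/p,\,4s-d\}})$ (Theorem~\ref{thm:main}). Under these hypotheses none of the exponents can be increased (Theorem~\ref{thm:sharp}).
\item[(c)] For a new scheme, whose states are sums of Riesz kernels and piecewise linear functions, the errors in the control, the state, and the optimal value are $\mathcal{O}(h^2)$ for all $s\in(\frac d4,1)$ and all $u_\Omega\in L^2(\Omega)$ (Theorem~\ref{thm:second}). It requires $\mathcal{O}(|\log h|^2)$ reaction--diffusion solves per source, compared with about $h^{-1}|\log h|$ in \cite{OS}.
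\end{enumerate}
As in \cite{OS}, all integrals over $\Omega$ are assumed to be evaluated exactly.

The exponent $4s-d$ appears, up to an arbitrarily small loss and in a restricted range of parameters, in the uniform bounds of Cox and Kirchner \cite{CK} for sinc-Galerkin approximations of Whittle--Mat\'ern covariance functions. Our proof of (a) builds on the interior estimates of Schatz and Wahlbin \cite{SW1,SW2}. In (c) we combine the subtraction of the singularity, which is classical for local problems \cite{E}, with the sinc quadrature of Bonito and Pasciak \cite{BP}.

\section{Notation and preliminaries}
\label{sec:notation}

The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $|\cdot|$ is the Euclidean norm. Functions on $\Omega$ are extended by zero in convolutions and in the Fourier transform $\mathcal{F}$. The constants hidden in $\lesssim$, $\gtrsim$, and $\eqsim$ may depend on the data of the problem, on the quasiuniformity of the meshes, and on the constants in \eqref{eq:parameters}. They never depend on the mesh size $h$, which is always assumed to be sufficiently small, or on the parameter $t$ below. We set
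\[
 \gamma\coloneqq2s-\tfrac d2\in(0,1),\qquad c_s\coloneqq\tfrac2\pi\sin(\pi s).
\]
We also fix $R>0$, as small as we wish, with $5R<\operatorname{dist}(\calD,\partial\Omega)$; constants may depend on $R$. Define
\[
 \Omega_R\coloneqq\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>4R\},
 \qquad
 U\coloneqq\bigcup_{z\in\calD}B_{4R}(z),
\]
and, for $x\in\Omega_R$, $N_p(f,x)\coloneqq\|f\|_{L^p(B_{3R}(x))}+\|f\|$.

\subsection{The spectral fractional Laplacian}

Let $A$ be the Dirichlet realization of $-\Delta$ in $L^2(\Omega)$, with eigenvalues $0<\lambda_1\leq\lambda_2\leq\cdots$ and orthonormal eigenfunctions $\varphi_n$, so that $(-\Delta)^s=A^s$. Since $\Omega$ is convex and $2s>\frac d2$, the elements of the domain of $A^s$ are continuous on $\bar\Omega$ \cite[Section 4.2]{OS}, and
\begin{equation}\label{eq:regularity}
 \|v\|_{H^2(\Omega)}\lesssim\|Av\|,\qquad\|v\|_{L^\infty(\Omega)}\lesssim\|A^sv\|
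\end{equation}
on the respective domains. We will use the scalar Balakrishnan formula
\begin{equation}\label{eq:balakrishnan}
 \lambda^{-s}=c_s\int_0^\infty\frac{t^{1-2s}}{t^2+\lambda}\diff t,\qquad\lambda>0,
\end{equation}
and the Riesz kernel, whose Fourier transform is $|\xi|^{-2s}$:
\[
 \Phi(x)\coloneqq\frac{\Gamma(\frac d2-s)}{4^s\pi^{d/2}\Gamma(s)}\,|x|^{2s-d}.
\]

\subsection{Reaction--diffusion problems}

Let $\mathsf{I}_\nu$ and $\mathsf{K}_\nu$ be the modified Bessel functions. For $t>0$, the decaying fundamental solution of $t^2-\Delta$ is $E_t(x)=\frac1{2\pi}\mathsf{K}_0(t|x|)$ if $d=2$, and $E_t(x)=e^{-t|x|}/(4\pi|x|)$ if $d=3$. These formulas show that, for $R\leq|x|\leq\operatorname{diam}\Omega$,
\begin{equation}\label{eq:omega}
 (1+t)^4\sum_{i=0}^2|D^iE_t(x)|\lesssim\omega(t)\coloneqq(1+|\log t|)e^{-Rt/2}.
\end{equation}
They also give $E_t(x)=t^{d-2}E_1(tx)$ and $e^{|\cdot|/2}E_1\in L^2(\mathbb{R}^d)$.

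Let $f\in L^2(\Omega)$ and $w=(t^2+A)^{-1}f$. Then $\|Aw\|\leq\|f\|$ and, by the maximum principle, $|w|\leq E_t\star|f|$. Hence \eqref{eq:regularity} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:resolvent}
 \|w\|_{H^2(\Omega)}\lesssim\|f\|,\qquad
 |w(x)|\lesssim t^{\frac d2-2}\|e^{-t|\cdot-x|/2}f\|\quad\forall x\in\Omega.
\end{equation}
Finally, for fixed $b>0$ and all $t>0$ and $x\in\Omega_R$,
\begin{equation}\label{eq:weight}
 \|e^{-bt|\cdot-x|}f\|\lesssim t^{-\frac d2}\|f\|_{L^\infty(B_{3R}(x))}+e^{-3bRt}\|f\|\lesssim t^{-\frac d2}N_\infty(f,x).
\end{equation}

\section{Fractional diffusion under a point source}
\label{sec:source}

By \eqref{eq:regularity}, for each $y\in\Omega$ there is a unique $g_y\in L^2(\Omega)$ such that
\begin{equation}\label{eq:green}
 (g_y,f)=(A^{-s}f)(y)\qquad\forall f\in L^2(\Omega).
\end{equation}
We have $g_y=\sum_n\lambda_n^{-s}\varphi_n(y)\varphi_n$ and $\|g_y\|\lesssim1$. Testing the weak formulation of \cite[Definition 1]{OS} with $A^{-s}f$ shows that $g_y$ is the solution of $(-\Delta)^sg_y=\delta_y$ considered there.

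It is well known that $g_y$ is the sum of a Riesz kernel and a regular part; see, for instance, \cite{CKL}. We need a particular representation of the regular part. For $y\in\Omega_R$ and $t>0$, let $H_{t,y}\in H^1(\Omega)$ solve
\begin{equation}\label{eq:Ht}
 (t^2-\Delta)H_{t,y}=0\ \text{ in }\Omega,\qquad H_{t,y}=E_t(\cdot-y)\ \text{ on }\partial\Omega.
\end{equation}
The maximum principle and \eqref{eq:omega} give
\begin{equation}\label{eq:Ht_bound}
 \|H_{t,y}\|_{L^\infty(\Omega)}\lesssim\omega(t).
\end{equation}

\begin{lemma}[splitting]\label{lem:splitting}
For $y\in\Omega_R$, we have
\[
 g_y=\Phi(\cdot-y)-H_y,\qquad H_y\coloneqq c_s\int_0^\infty t^{1-2s}H_{t,y}\diff t,\qquad\|H_y\|_{L^\infty(\Omega)}\lesssim1.
\]
In particular, $|g_y(x)|\lesssim|x-y|^{2s-d}$ in $\Omega$.
\end{lemma}

\begin{proof}
The bound on $H_y$ follows from \eqref{eq:Ht_bound} and $s<1$. Let $f\in L^2(\Omega)$. Green's formula gives $(H_{t,y},f)=(E_t\star f)(y)-((t^2+A)^{-1}f)(y)$, that is,
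\begin{equation}\label{eq:spectral}
 (H_{t,y},f)=\frac1{(2\pi)^d}\int_{\mathbb{R}^d}\frac{e^{\mathrm{i}y\cdot\xi}\mathcal{F}f(\xi)}{t^2+|\xi|^2}\diff\xi-\sum_{n=1}^\infty\frac{(f,\varphi_n)\varphi_n(y)}{t^2+\lambda_n}.
\end{equation}
Since $\frac d2<2s<d$, the function $|\xi|^{-2s}$ is integrable in the unit ball and square integrable outside it. Consequently,
\begin{equation}\label{eq:absolute}
 \int_{\mathbb{R}^d}\frac{|\mathcal{F}f(\xi)|}{|\xi|^{2s}}\diff\xi+\sum_{n=1}^\infty\frac{|(f,\varphi_n)\varphi_n(y)|}{\lambda_n^s}
 \lesssim\|f\|_{L^1(\Omega)}+(1+\|g_y\|)\|f\|\lesssim\|f\|.
\end{equation}
We may thus integrate \eqref{eq:spectral} against $c_st^{1-2s}\diff t$ and use Fubini's theorem and \eqref{eq:balakrishnan}. The result is $(H_y,f)=(\Phi\star f)(y)-(g_y,f)$.
\end{proof}

Let $\rho\in C_0^\infty(B_1(0))$ be nonnegative and \emph{even}, with integral one. Set $\rho_\varepsilon\coloneqq\varepsilon^{-d}\rho(\cdot/\varepsilon)$ and $\delta_{z,\varepsilon}\coloneqq\rho_\varepsilon(\cdot-z)$.

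\begin{lemma}[regularization]\label{lem:regularization}
If $z\in\calD$, $0<\varepsilon\leq R$, and $1\leq m\leq2$, then
\[
 \|g_z-A^{-s}\delta_{z,\varepsilon}\|_{L^m(\Omega)}\lesssim\varepsilon^{2s-d+\frac dm}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:green}, $A^{-s}\delta_{z,\varepsilon}=\int\rho(y)g_{z+\varepsilon y}\diff y$. We treat separately the two parts given by Lemma~\ref{lem:splitting}.

The first moments of $\rho$ vanish. Taylor's formula for $|x|>2\varepsilon$, and the bound $\Phi\star\rho_\varepsilon\lesssim\varepsilon^{2s-d}$ for $|x|\leq2\varepsilon$, therefore give
\[
 |\Phi(x)-(\Phi\star\rho_\varepsilon)(x)|\lesssim|x|^{2s-d}\min\{1,\varepsilon^2|x|^{-2}\}.
\]
Since $(2s-d-2)m+d<0<(2s-d)m+d$, the $L^m(\mathbb{R}^d)$-norm of the right-hand side is a constant multiple of $\varepsilon^{2s-d+d/m}$.

The function $H_{t,z}-\int\rho(y)H_{t,z+\varepsilon y}\diff y$ solves the equation in \eqref{eq:Ht} with boundary values $(E_t-E_t\star\rho_\varepsilon)(\cdot-z)$. These are $\mathcal{O}(\varepsilon^2\omega(t))$, by Taylor's formula and \eqref{eq:omega}. The maximum principle and an integration in $t$ show that the regular parts contribute $\mathcal{O}(\varepsilon^2)$ in $L^\infty(\Omega)$. This suffices because $2s-d+\frac dm<2$.
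\end{proof}

\section{The optimal control problem}
\label{sec:control}

The control-to-state map is $\bS\bq=\sum_{z\in\calD}q_zg_z$, and the reduced cost is $j(\bq)\coloneqq J(\bS\bq,\bq)$. This strictly convex quadratic function has a unique minimizer $\bar\bq$ in $\Qad$; we write $\bar u\coloneqq\bS\bar\bq$.

Both schemes below replace $g_z$ by some $\tilde g_z\in L^2(\Omega)$. Given such functions, we set $\tilde\bS\bq\coloneqq\sum_zq_z\tilde g_z$ and $\tilde\jmath(\bq)\coloneqq J(\tilde\bS\bq,\bq)$, and we let $\tilde\bq$ be the minimizer of $\tilde\jmath$ in $\Qad$.

\begin{proposition}[perturbation]\label{prop:perturbation}
Let $e_z\coloneqq g_z-\tilde g_z$ and
\[
 \mathcal{E}\coloneqq\max_{y,z\in\calD}\left(\|e_z\|^2+|(e_z,g_y)|+|(e_z,u_\Omega)|\right).
\]
If $\max_z\|e_z\|$ is sufficiently small, then
\[
 |\bar\bq-\tilde\bq|+|j(\bar\bq)-\tilde\jmath(\tilde\bq)|\lesssim\mathcal{E}\lesssim\max_{z\in\calD}\|e_z\|,
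 \qquad
 \|\bar u-\tilde\bS\tilde\bq\|\lesssim\max_{z\in\calD}\|e_z\|.
\]
Neither the smallness threshold nor the constants depend on $\alpha$.
\end{proposition}

\begin{proof}
If $\bS\br=0$, then \eqref{eq:green} gives $\sum_zr_zv(z)=0$ for all $v\in C_0^\infty(\Omega)$, so $\br=0$. Hence $|\br|\lesssim\|\bS\br\|$ on $\mathbb{R}^\ell$ and, by the smallness assumption, $|\br|\lesssim\|\tilde\bS\br\|$.

Let $\br=\bar\bq-\tilde\bq$ and $\bD=\bS-\tilde\bS$. Optimality gives $j'(\bar\bq)\br\leq0\leq\tilde\jmath\,'(\tilde\bq)\br$. Therefore
\begin{align*}
 \|\tilde\bS\br\|^2+\alpha|\br|^2
 &=(\tilde\jmath\,'(\bar\bq)-\tilde\jmath\,'(\tilde\bq))\br
 \leq(\tilde\jmath\,'(\bar\bq)-j'(\bar\bq))\br\\
 &=(\bD\bar\bq,\bD\br)-(\bD\bar\bq,\bS\br)-(\bS\bar\bq,\bD\br)+(u_\Omega,\bD\br)\lesssim\mathcal{E}|\br|,
\end{align*}
because $\Qad$ is bounded. This proves $|\br|\lesssim\mathcal{E}$. Next,
\[
 j(\bq)-\tilde\jmath(\bq)=(\bS\bq-u_\Omega,\bD\bq)-\tfrac12\|\bD\bq\|^2
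\]
is $\mathcal{O}(\mathcal{E})$ uniformly on $\Qad$, so the minima differ by $\mathcal{O}(\mathcal{E})$. The remaining bounds follow from the Cauchy--Schwarz inequality and $\bar u-\tilde\bS\tilde\bq=\bS\br+\bD\tilde\bq$.
\end{proof}

\section{Discretization}
\label{sec:discretization}

We first recall the method of \cite{SS} and estimate its pointwise error. We then apply the estimate to the control problem.

\subsection{A finite element method for fractional PDEs}

Let $\{\mathcal{T}_h\}$ be a quasiuniform family of conforming simplicial meshes of $\bar\Omega$, with $h$ the largest element diameter. Let $\Vh\subset H_0^1(\Omega)$ be the associated space of continuous piecewise linear functions, $I_h$ the Lagrange interpolant, $P_h$ the $L^2(\Omega)$-projection onto $\Vh$, and $\Pi_h$ the Ritz projection. The operator $A_h$ on $\Vh$ is defined by $(A_hv_h,\chi)=(\nabla v_h,\nabla\chi)$ for all $\chi\in\Vh$; its spectrum lies in $[\lambda_1,Ch^{-2}]$. For $v\in H^2(\Omega)\cap H_0^1(\Omega)$ and $v_h\in\Vh$, we have the standard bounds
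\begin{equation}\label{eq:standard}
 \|v-\Pi_hv\|+h^{\frac d2}\|v-\Pi_hv\|_{L^\infty(\Omega)}\lesssim h^2\|v\|_{H^2(\Omega)},
 \quad
 \|v_h\|_{L^\infty(\Omega)}\lesssim h^{-\frac d2}\|v_h\|.
\end{equation}
We also use the interior estimate of \cite[Theorem 5.1 and Corollary 5.1]{SW1}; see also \cite[Theorem 1.1]{SW2}. The dependence on $L$ is the one obtained by dilating $B_L(x)$ to the unit ball.

\begin{proposition}[interior estimate]\label{prop:SW}
There is $c_0\geq2$ such that, if $L\geq c_0h$, $B_{2L}(x)\Subset\Omega$, and $v\in H_0^1(\Omega)\cap C(\bar\Omega)$, then
\[
 |(v-\Pi_hv)(x)|\lesssim\log(L/h)\|v-I_hv\|_{L^\infty(B_L(x))}+L^{-\frac d2}\|v-\Pi_hv\|_{L^2(B_L(x))},
\]
with a constant independent of $x$ and $L$.
\end{proposition}

Let $\eta_1<\eta_2<\cdots$ be the positive zeros of the Bessel function $J_{-s}$. For $\calY>0$ and $K\in\mathbb{N}$, define
\[
 t_k\coloneqq\frac{\eta_k}{\calY},\qquad
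 \psi_k\coloneqq\frac{2c_s}{t_k^{2s}\calY^2J_{1-s}(\eta_k)^2},\qquad
 r_K(\lambda)\coloneqq\sum_{k=1}^K\frac{\psi_k}{t_k^2+\lambda}.
\]
In the notation of \cite{OS}, $\Upsilon_k=t_k^2$. The method of \cite{SS} approximates $A^{-s}$ by the self-adjoint operator
\[
 Q_h\coloneqq r_K(A_h)P_h=\sum_{k=1}^K\psi_k(t_k^2+A_h)^{-1}P_h.
\]
Throughout this section, the parameters satisfy
\begin{equation}\label{eq:parameters}
 \calY\eqsim|\log h|,\qquad e^{-2\sqrt{\lambda_1}\calY}\lesssim h^{2s},\qquad K\eqsim\calY/h,\qquad\varepsilon\eqsim h.
\end{equation}
These are the choices of \cite{OS}, with the required size of $\calY/|\log h|$ made explicit; see Remark~\ref{rem:assumptions}.

\begin{lemma}[quadrature]\label{lem:quadrature}
We have $t_k\eqsim k/\calY$ and $\psi_k\eqsim\calY^{-1}t_k^{1-2s}$. Moreover, for $\calY\sqrt\lambda\geq1$,
\begin{equation}\label{eq:tau}
 \tau(\lambda)\coloneqq\lambda^{-s}-\sum_{k=1}^\infty\frac{\psi_k}{t_k^2+\lambda}\eqsim\lambda^{-s}e^{-2\calY\sqrt\lambda}.
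\end{equation}
\end{lemma}

\begin{proof}
We use classical properties of Bessel functions \cite{W}. The first assertions follow from $\eta_k/k\to\pi$ and $0<\eta_kJ_{1-s}(\eta_k)^2\to2/\pi$.

The function $F(\zeta)=\zeta^{-2s}J_s(\zeta)/J_{-s}(\zeta)$ is even and meromorphic, and its only poles are the simple poles $\pm\eta_k$. Since $J_sJ_{-s}'-J_s'J_{-s}=-c_s/\zeta$ and $J_{-s}'(\eta_k)=-J_{1-s}(\eta_k)$, the residue at $\eta_k$ is $-c_s\eta_k^{-1-2s}J_{1-s}(\eta_k)^{-2}$. Hankel's expansions give $|F(\zeta)|\lesssim|\zeta|^{-2s}$ on the circles $|\zeta|=\frac12(\eta_k+\eta_{k+1})$. The residue theorem then yields
\[
 F(\zeta)=\sum_{k=1}^\infty\frac{2c_s}{\eta_k^{2s}J_{1-s}(\eta_k)^2}\,\frac1{\eta_k^2-\zeta^2}.
\]
Taking $\zeta=\mathrm{i}x$ with $x=\calY\sqrt\lambda$, we find that the series in \eqref{eq:tau} equals $\lambda^{-s}\mathsf{I}_s(x)/\mathsf{I}_{-s}(x)$. Finally, $1-\mathsf{I}_s(x)/\mathsf{I}_{-s}(x)=c_s\mathsf{K}_s(x)/\mathsf{I}_{-s}(x)\eqsim e^{-2x}$ for $x\geq1$.
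\end{proof}

By Lemma~\ref{lem:quadrature} and \eqref{eq:parameters}, there is a constant $C_0$ with $t_K\leq C_0/h$, and
\begin{equation}\label{eq:sums}
 \begin{aligned}
 \sum_{k\leq K}\psi_kt_k^{-b}&\eqsim h^{2s-2+b}&&\text{if }b<2-2s,\\
 \sum_{k>K}\psi_kt_k^{-b}&\eqsim h^{2s-2+b}&&\text{if }b>2-2s.
 \end{aligned}
\end{equation}

\subsection{Pointwise error bounds}

In the next two lemmas,
\[
 0<t\leq C_0/h,\quad f\in L^2(\Omega),\quad w=(t^2+A)^{-1}f,\quad w_h=(t^2+A_h)^{-1}P_hf.
\]

\begin{lemma}[global bounds and decay]\label{lem:global}
We have
\begin{equation}\label{eq:global}
 \|w-w_h\|_{L^\infty(\Omega)}\lesssim h^{2-\frac d2}\|f\|,\qquad
 \|w_h-\Pi_hw\|_{L^\infty(\Omega)}\lesssim h^2t^{\frac d2}\|f\|.
\end{equation}
In addition, there is $\vartheta\in(0,\frac12]$, independent of $h$ and $t$, such that
\begin{equation}\label{eq:decay}
 |w(x)|+|w_h(x)|\lesssim t^{-2}h^{-\frac d2}\|e^{-\vartheta t|\cdot-x|}f\|\qquad\forall x\in\Omega.
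\end{equation}
\end{lemma}

\begin{proof}
Galerkin orthogonality gives
\begin{equation}\label{eq:identity}
 w_h-\Pi_hw=t^2(t^2+A_h)^{-1}P_h(w-\Pi_hw).
\end{equation}
Thus $\|w_h-\Pi_hw\|\leq\|w-\Pi_hw\|\lesssim h^2\|f\|$, and \eqref{eq:standard} implies the first bound in \eqref{eq:global}. Together with \eqref{eq:resolvent} and $th\leq C_0$, that bound shows that the norm of $(t^2+A_h)^{-1}P_h$ from $L^2(\Omega)$ to $L^\infty(\Omega)$ is $\mathcal{O}(t^{d/2-2})$. Using this in \eqref{eq:identity} gives the second bound.

For $w$, \eqref{eq:decay} follows from \eqref{eq:resolvent}. For $w_h$ we use a discrete form of Agmon's weight argument. Let $\phi=e^{-2\vartheta t|\cdot-x|}$ and $\phi_T=\max_T\phi$ for $T\in\mathcal{T}_h$. On $T$, we have $\phi\eqsim\phi_T$ and $|\phi-\phi_T|\leq2\vartheta th\phi_T$. By the equivalence of norms on affine functions, $\xi_T\coloneqq I_h((\phi-\phi_T)w_h)|_T$ satisfies
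\[
 \|\xi_T\|_{L^2(T)}+h\|\nabla\xi_T\|_{L^2(T)}\lesssim\vartheta th\,\phi_T\|w_h\|_{L^2(T)}.
\]
Test the equation for $w_h$ with $I_h(\phi w_h)\in\Vh$, which equals $\phi_Tw_h+\xi_T$ on $T$. We obtain
\[
 X^2\coloneqq\sum_{T\in\mathcal{T}_h}\phi_T\left(\|\nabla w_h\|_{L^2(T)}^2+t^2\|w_h\|_{L^2(T)}^2\right)
 \leq C\vartheta X^2+Ct^{-1}\|\phi^{\frac12}f\|X,
\]
with $C$ independent of $\vartheta\leq\frac12$. Choosing $\vartheta$ so that $C\vartheta\leq\frac12$, we get $X\lesssim t^{-1}\|\phi^{1/2}f\|$. If $T$ contains $x$, then $\phi_T=1$ and $|w_h(x)|\lesssim h^{-d/2}\|w_h\|_{L^2(T)}\leq h^{-d/2}t^{-1}X$. This proves \eqref{eq:decay}.
\end{proof}

The next estimate is the main step. Its loss with respect to $h^2$ depends only on the product $th$. The sums in \eqref{eq:sums} are dominated by the terms with $t_k\eqsim h^{-1}$, so this loss will leave no logarithm in the final bound.

\begin{lemma}[local bound]\label{lem:local}
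Let $\nu\in(0,1)$. If $x\in\Omega_R$ and $N_\infty(f,x)<\infty$, then
\[
 |(w-w_h)(x)|\lesssim h^2(th)^{-\nu}N_\infty(f,x).
\]
\end{lemma}

\begin{proof}
All balls are centered at $x$. We write $N=N_\infty(f,x)$ and $\beta=\nu/4$.

\emph{Step 1.} We show that, for $c_0h\leq L\leq R$,
\begin{equation}\label{eq:step1}
 |(w-w_h)(x)|\lesssim h^2(L/h)^\beta Z,\qquad
 Z\coloneqq\|f\|_{L^\infty(B_{3L})}+\bigl(L^{-\frac d2}+t^{\frac d2}\bigr)\|f\|.
\end{equation}
Since $\Delta w=t^2w-f$, \eqref{eq:resolvent} gives $\|\Delta w\|_{L^\infty(B_{3L})}\lesssim Z$. By the Sobolev embedding and the Bramble--Hilbert lemma, there is an affine function $P$ with
\[
 \|w-P\|_{L^\infty(B_{3L})}\lesssim L^{2-\frac d2}\|w\|_{H^2(\Omega)}\lesssim L^2Z.
\]
Let $m=2d/\beta$. The scaled interior Calder\'on--Zygmund estimate \cite[Theorem 9.11]{GT} yields
\[
 \|D^2w\|_{L^m(B_{2L})}\lesssim\|\Delta w\|_{L^m(B_{3L})}+L^{-2}\|w-P\|_{L^m(B_{3L})}\lesssim L^{\frac dm}Z.
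\]
Every element that meets $B_L$ lies in $B_{2L}$. Hence
\[
 \|w-I_hw\|_{L^\infty(B_L)}\lesssim h^{2-\frac dm}\|D^2w\|_{L^m(B_{2L})}\lesssim h^2(L/h)^{\frac\beta2}Z.
\]
Proposition~\ref{prop:SW}, \eqref{eq:standard}, and $\log(L/h)\lesssim(L/h)^{\beta/2}$ now give $|(w-\Pi_hw)(x)|\lesssim h^2(L/h)^\beta Z$. Adding the second bound in \eqref{eq:global} proves \eqref{eq:step1}.

\emph{Step 2.} Define
\[
 M\coloneqq\frac{C_0}{th}\geq1,\qquad L_*\coloneqq c_0hM^{1+\beta},\qquad L\coloneqq\min\{L_*,R\}.
\]
Then $c_0h\leq L\leq R$ and $tL_*=c_0C_0M^\beta$. In particular, $(L/h)^\beta\lesssim M^{2\beta}$ and $(tL_*)^{d/2}\lesssim M^{2\beta}$. It suffices to bound the error by a multiple of $h^2M^{4\beta}N$.

If $L_*\geq R$, then $L=R$ and $t\leq tL_*/R$. Thus $Z\lesssim M^{2\beta}N$, and \eqref{eq:step1} gives the claim.

If $L_*<R$, then $L=L_*$. We write $f=f_1+f_2$ with $f_1=f\mathbf{1}_{B_{3L}}$, and use that the error is linear in $f$. Since $\|f_1\|\lesssim L^{d/2}N$, \eqref{eq:step1} bounds the contribution of $f_1$ by a multiple of
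\[
 h^2M^{2\beta}\bigl(1+(tL)^{\frac d2}\bigr)N\lesssim h^2M^{4\beta}N.
\]
Since $f_2$ vanishes in $B_{3L}$, \eqref{eq:decay} and \eqref{eq:weight} bound the contribution of $f_2$ by a multiple of
\[
 t^{-2}h^{-\frac d2}e^{-\vartheta tL}\|e^{-\vartheta t|\cdot-x|/2}f\|
 \lesssim h^2M^{2+\frac d2}e^{-\vartheta c_0C_0M^\beta}N\lesssim h^2N.\qedhere
\]
\end{proof}

We can now prove a local $L^\infty$-error bound of the kind asked for in \cite[Remark 1]{OS}.

\begin{theorem}[pointwise error bounds]\label{thm:pointwise}
Assume \eqref{eq:parameters} and let $f\in L^2(\Omega)$. Then
\begin{equation}\label{eq:pointwise_global}
 \|A^{-s}f-Q_hf\|_{L^\infty(\Omega)}\lesssim h^{2s-\frac d2}\|f\|.
\end{equation}
If $x\in\Omega_R$, $p\in[2,\infty]$, and $f\in L^p(B_{3R}(x))$, then, uniformly in $x$,
\begin{equation}\label{eq:pointwise_local}
 |(A^{-s}f-Q_hf)(x)|\lesssim h^{2s-\frac dp}\left(\|f\|_{L^p(B_{3R}(x))}+\|f\|\right).
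\end{equation}
\end{theorem}

\begin{proof}
Let $w^k$ and $w_h^k$ be the functions $w$ and $w_h$ for $t=t_k$. By the spectral theorem,
\begin{equation}\label{eq:decomposition}
 A^{-s}f-Q_hf=\tau(A)f+\sum_{k\leq K}\psi_k(w^k-w_h^k)+\sum_{k>K}\psi_kw^k.
\end{equation}
From \eqref{eq:regularity}, \eqref{eq:tau}, and \eqref{eq:parameters}, we get $\|\tau(A)f\|_{L^\infty(\Omega)}\lesssim\|A^s\tau(A)f\|\lesssim h^{2s}\|f\|$. By \eqref{eq:global} and \eqref{eq:resolvent}, the two sums are bounded in $L^\infty(\Omega)$ by a multiple of
\[
 \Bigl(h^{2-\frac d2}\sum_{k\leq K}\psi_k+\sum_{k>K}\psi_kt_k^{\frac d2-2}\Bigr)\|f\|\lesssim h^{2s-\frac d2}\|f\|.
\]
Here we used \eqref{eq:sums} and $2-\frac d2>2-2s$. This proves \eqref{eq:pointwise_global}. It also shows that the series converges uniformly, so that \eqref{eq:decomposition} holds at every point.

Let $p=\infty$. By \eqref{eq:resolvent} and \eqref{eq:weight}, $|w^k(x)|\lesssim t_k^{-2}N_\infty(f,x)$. Using Lemma~\ref{lem:local} with $\nu=1-s$, and then \eqref{eq:sums}, we bound the two sums at $x$ by a multiple of
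\[
 \Bigl(h^{2-\nu}\sum_{k\leq K}\psi_kt_k^{-\nu}+\sum_{k>K}\psi_kt_k^{-2}\Bigr)N_\infty(f,x)\lesssim h^{2s}N_\infty(f,x).
\]

Finally, let $p<\infty$ and normalize $N_p(f,x)=1$. Let $f_1$ equal $f$ on the set $B_{3R}(x)\cap\{|f|>h^{-d/p}\}$ and vanish elsewhere. Then $\|f_1\|\leq h^{d/2-d/p}$ and $N_\infty(f-f_1,x)\leq2h^{-d/p}$. We conclude by applying \eqref{eq:pointwise_global} to $f_1$ and the case $p=\infty$ to $f-f_1$.
\end{proof}

\subsection{A finite element method for the optimal control problem}

The scheme of \cite[Section 5.2]{OS} is given by
\[
 g_{z,h}\coloneqq Q_h\delta_{z,\varepsilon},\qquad
 \bS_h\bq\coloneqq\sum_{z\in\calD}q_zg_{z,h},\qquad
 j_h(\bq)\coloneqq J(\bS_h\bq,\bq).
\]
We denote by $\bar\bq_h$ the minimizer of $j_h$ in $\Qad$.

\begin{theorem}[error bounds]\label{thm:main}
Assume \eqref{eq:parameters} and that $\rho$ is even. If $u_\Omega\in L^2(\Omega)\cap L^p(U)$ for some $p\in[2,\infty]$, then
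\begin{align}
 |\bar\bq-\bar\bq_h|+|j(\bar\bq)-j_h(\bar\bq_h)|&\lesssim h^{\min\{2s-\frac dp,\,4s-d\}},\label{eq:control_rate}\\
 \|\bar u-\bS_h\bar\bq_h\|&\lesssim h^{2s-\frac d2},\label{eq:state_rate}
\end{align}
with constants independent of $h$ and $\alpha$. In particular, the order in \eqref{eq:control_rate} is $4s-d$ whenever $p\geq d/(d-2s)$.
\end{theorem}

\begin{proof}
Let $e_z=g_z-g_{z,h}$. Since $A^{-s}$ and $Q_h$ are self-adjoint,
\[
 (e_z,f)=(g_z-A^{-s}\delta_{z,\varepsilon},f)+(\delta_{z,\varepsilon},A^{-s}f-Q_hf)\qquad\forall f\in L^2(\Omega).
\]
Let $r\in[2,\infty]$. We estimate the first term on $U$ by H\"older's inequality and Lemma~\ref{lem:regularization} with $\frac1m=1-\frac1r$. On $\Omega\setminus U$, the proof of that lemma gives $|g_z-A^{-s}\delta_{z,\varepsilon}|\lesssim\varepsilon^2$. The second term is an average of $A^{-s}f-Q_hf$ over points $x\in B_\varepsilon(z)$. These satisfy $x\in\Omega_R$ and $B_{3R}(x)\subset U$, so \eqref{eq:pointwise_local} applies. We obtain
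\begin{equation}\label{eq:dual}
 |(e_z,f)|\lesssim h^{2s-\frac dr}\left(\|f\|_{L^r(U)}+\|f\|\right),\qquad2\leq r\leq\infty.
\end{equation}
The choices $r=2$ and $r=p$ give $\|e_z\|\lesssim h^\gamma$ and $|(e_z,u_\Omega)|\lesssim h^{2s-d/p}$, respectively.

It remains to estimate $(e_z,g_y)$ for $y\in\calD$. Write $g_y=f_1+f_2$ with $f_1=g_y\mathbf{1}_{B_h(y)}$. Lemma~\ref{lem:splitting} gives $\|f_1\|\lesssim h^\gamma$ and $\|f_2\|_{L^\infty(\Omega)}\lesssim h^{2s-d}$. Using \eqref{eq:dual} with $r=2$ for $f_1$ and $r=\infty$ for $f_2$, we arrive at
\[
 |(e_z,g_y)|\lesssim h^{2\gamma}+h^{2s}h^{2s-d}=2h^{4s-d}.
\]
Thus $\mathcal{E}\lesssim h^{4s-d}+h^{2s-d/p}$, and Proposition~\ref{prop:perturbation} concludes the proof.
\end{proof}

\begin{remark}[on the assumptions]\label{rem:assumptions}
The second condition in \eqref{eq:parameters} is necessary for the bound $\|A^{-s}f-Q_hf\|\lesssim h^{2s}\|f\|$ on which the analysis of \cite{OS} relies. Indeed, $\|Q_h\varphi_1\|\leq r_K(\lambda_1)\leq\lambda_1^{-s}-\tau(\lambda_1)$, so the error for $f=\varphi_1$ is at least $\tau(\lambda_1)\eqsim e^{-2\sqrt{\lambda_1}\calY}$.

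The usual radial mollifier is even, but evenness is not listed among the hypotheses of \cite{OS}. Without it, a first-order Taylor expansion still proves Lemma~\ref{lem:regularization} for $m=2$, because $\gamma<1$. Hence \eqref{eq:state_rate}, and \eqref{eq:control_rate} with $p=2$, do not require evenness.
\end{remark}

\subsection{Sharpness}

The following lower bounds hold on every quasiuniform family of meshes.

\begin{theorem}[lower bounds]\label{thm:sharp}
Assume \eqref{eq:parameters} and that $\rho$ is even. In \textup{(ii)} and \textup{(iii)}, assume also that $\calD=\{z\}$ and $a_z<0<b_z$, and set $\varrho\coloneqq2\sqrt\alpha\min\{-a_z,b_z\}$.
\begin{enumerate}
\item[(i)] If $\bar\bq\neq0$, then $\inf_{v_h\in\Vh}\|\bar u-v_h\|\gtrsim h^{2s-d/2}$.
\item[(ii)] For $p\in[2,\infty]$, we have $\sup\{|\bar\bq-\bar\bq_h|:\|u_\Omega\|_{L^p(\Omega)}\leq1\}\gtrsim h^{2s-d/p}$.
\item[(iii)] Fix $\mu\in(0,1)$ and $u_\Omega\in L^\infty(\Omega)$ with $(g_z,u_\Omega)\neq0$ and $\|u_\Omega\|\leq\varrho$. Let $K_*\eqsim\calY/h$ be an integer. Then $|\bar\bq-\bar\bq_h|\gtrsim h^{4s-d}$ for all but at most $\mu K_*+1$ of the integers $K\in[K_*,2K_*]$. The constant and the smallness required of $h$ depend on $\mu$.
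\end{enumerate}
\end{theorem}

\begin{proof}
We first claim that, if $\bq$ is fixed, $q_z\neq0$ for some $z\in\calD$, and $1\leq m\leq2$, then
\begin{equation}\label{eq:distance}
 \inf_{v_h\in\Vh}\|\bS\bq-v_h\|_{L^m(\Omega)}\gtrsim h^{2s-d+\frac dm}.
\end{equation}
An element containing $z$ contains a ball $B=B_{ch}(z+hy)$, with $|y|\leq1$ and $c>0$ fixed. On $B$, the function $v_h$ is affine, and $\bS\bq-q_z\Phi(\cdot-z)$ is bounded by Lemma~\ref{lem:splitting}. The distance in $L^m(B_c(0))$ from $\Phi(\cdot+y)$ to the affine functions is positive and continuous in $y$, hence bounded below for $|y|\leq1$. By homogeneity, the left-hand side of \eqref{eq:distance} is at least $c_1h^{2s-d+d/m}-c_2h^{d/m}$ with $c_1>0$. Since $2s<d$, the claim follows. The case $m=2$ is (i).

Now let $\calD=\{z\}$, $g=g_z$, and $g_h=g_{z,h}$. If $\|u_\Omega\|\leq\varrho$, the unconstrained minimizers of $j$ and $j_h$ are admissible, because $x/(\alpha+x^2)\leq1/(2\sqrt\alpha)$. Therefore
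\begin{equation}\label{eq:explicit}
 \bar\bq=\frac{(g,u_\Omega)}{\alpha+\|g\|^2},\qquad\bar\bq_h=\frac{(g_h,u_\Omega)}{\alpha+\|g_h\|^2}.
\end{equation}
Thus $\bar\bq-\bar\bq_h=(\alpha+\|g\|^2)^{-1}(g-v_h,u_\Omega)$, where $v_h\in\Vh$ is a multiple of $g_h$ that does not depend on $u_\Omega$. We take the supremum over a small fixed ball of $L^p(\Omega)$ and use \eqref{eq:distance} with $\frac1m=1-\frac1p$. This proves (ii).

For (iii), write $g_h^K$ to display the dependence on $K$. Let $K_*\leq K<2K_*$ and let $\lambda$ be an eigenvalue of $A_h$. Since $\lambda\lesssim h^{-2}$, Lemma~\ref{lem:quadrature} and \eqref{eq:sums} give
\[
 r_K(\lambda)\gtrsim h^2\sum_{k\leq K}\psi_k\gtrsim h^{2s},\qquad
 r_{K+1}(\lambda)-r_K(\lambda)\gtrsim h^2\psi_{K+1}\gtrsim h^{2s}/K_*.
\]
Let $\chi_h\in\Vh$ be the sum of the nodal basis functions whose supports meet $B_\varepsilon(z)$. Then $(P_h\delta_{z,\varepsilon},\chi_h)=1$ and $\|\chi_h\|\lesssim h^{d/2}$, so $\|P_h\delta_{z,\varepsilon}\|^2\gtrsim h^{-d}$. Expanding $P_h\delta_{z,\varepsilon}$ in eigenfunctions of $A_h$, we find $c_3>0$ such that
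\[
 \|g_h^{K+1}\|^2-\|g_h^K\|^2\geq c_3h^{4s-d}/K_*.
\]
Consequently, $\bigl|\|g_h^K\|^2-\|g\|^2\bigr|\geq\frac12c_3\mu h^{4s-d}$ for all but at most $\mu K_*+1$ integers $K\in[K_*,2K_*]$. By \eqref{eq:explicit},
\[
 (\alpha+\|g_h^K\|^2)(\bar\bq-\bar\bq_h)=\bar\bq\left(\|g_h^K\|^2-\|g\|^2\right)+(g-g_h^K,u_\Omega).
\]
By \eqref{eq:dual}, $\|g_h^K\|\lesssim1$ and the last term is $\mathcal{O}(h^{2s})$, uniformly in $K\in[K_*,2K_*]$. Since $\bar\bq\neq0$ and $2s>4s-d$, (iii) follows.
\end{proof}

Part (iii) applies to smooth desired states, so additional regularity of $u_\Omega$ cannot raise the order in \eqref{eq:control_rate} above $4s-d$. The exponent in \eqref{eq:pointwise_local} is optimal as well: the functional $f\mapsto(Q_hf)(z)$ is represented by an element of $\Vh$, so \eqref{eq:distance} applies.

\section{A second-order discretization}
\label{sec:second}

The orders in Theorem~\ref{thm:main} tend to zero as $s\downarrow\frac d4$, and Theorem~\ref{thm:sharp} shows that better ones require a different scheme. We keep the Riesz kernel in Lemma~\ref{lem:splitting} and discretize only $H_z$. No mollification is needed.

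\subsection{A finite element method for the regular part}

Let $a_t(v,w)\coloneqq(\nabla v,\nabla w)+t^2(v,w)$. For $z\in\calD$ and $t>0$, let $H_{t,z}^h$ be the continuous piecewise linear function on $\mathcal{T}_h$ that equals $E_t(\cdot-z)$ at the boundary nodes and satisfies
\begin{equation}\label{eq:Hth}
 a_t(H_{t,z}^h,v_h)=0\qquad\forall v_h\in\Vh.
\end{equation}

\begin{lemma}[error for fixed $t$]\label{lem:fixed_t}
For every $t>0$, we have $\|H_{t,z}-H_{t,z}^h\|\lesssim h^2\omega(t)$.
\end{lemma}

\begin{proof}
Write $H=H_{t,z}$ and $e=H-H_{t,z}^h$. Fix a smooth function $\chi$ that vanishes in $B_R(z)$ and equals one outside $B_{2R}(z)$. Set $v=\chi E_t(\cdot-z)$ and $V=\|v\|_{W^{2,\infty}(\Omega)}$. Since $H-v=(t^2+A)^{-1}(\Delta v-t^2v)$, \eqref{eq:resolvent} gives $\|H\|_{H^2(\Omega)}\lesssim(1+t)^2V$. Since $I_hH-H_{t,z}^h\in\Vh$, Galerkin orthogonality yields
\[
 a_t(e,e)^{\frac12}\leq a_t(H-I_hH,H-I_hH)^{\frac12}\lesssim h(1+t)^3V.
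\]
Let $\phi=(t^2+A)^{-1}e$, so that $\|\phi\|_{H^2(\Omega)}\lesssim\|e\|$. On $\partial\Omega$, we have $|e|=|v-I_hv|\lesssim h^2V$. Integration by parts, Galerkin orthogonality, and the trace theorem now give
\[
 \|e\|^2=a_t(e,\phi-I_h\phi)-\int_{\partial\Omega}e\,\partial_n\phi\lesssim h^2(1+t)^4V\|e\|.
\]
Finally, $(1+t)^4V\lesssim\omega(t)$ by \eqref{eq:omega}.
\end{proof}

We approximate the integral that defines $H_z$ by a sinc rule, as in \cite{BP}. For $k\in\mathbb{Z}$, let
\[
 \kappa\coloneqq\frac{\pi^2}{2|\log h|},\qquad\hat t_k\coloneqq e^{k\kappa},\qquad\hat\psi_k\coloneqq c_s\kappa\,\hat t_k^{\,2-2s}.
\]
The set $\mathcal{K}\coloneqq\{k\in\mathbb{Z}:h^{2/(1-s)}\leq\hat t_k\leq h^{-1}\}$ has $\mathcal{O}(|\log h|^2)$ elements. We define
\begin{equation}\label{eq:ghat}
 \hat g_{z,h}\coloneqq\Phi(\cdot-z)-\sum_{k\in\mathcal{K}}\hat\psi_kH_{\hat t_k,z}^h.
\end{equation}

\begin{proposition}[point source]\label{prop:ghat}
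For every $z\in\calD$, we have $\|g_z-\hat g_{z,h}\|\lesssim h^2$.
\end{proposition}

\begin{proof}
For $\lambda>0$, the Schwartz function $G(y)=c_se^{(2-2s)y}/(e^{2y}+\lambda)$ satisfies, by Euler's beta integral,
\[
 \int_{\mathbb{R}}e^{-\mathrm{i}\xi y}G(y)\diff y=\lambda^{-s-\mathrm{i}\xi/2}\frac{\sin(\pi s)}{\sin(\pi s+\mathrm{i}\pi\xi/2)}.
\]
The Poisson summation formula, the inequality $|\sin(x+\mathrm{i}y)|\geq\sinh|y|$, and $e^{-\pi^2/\kappa}=h^2$ imply
\[
 \Bigl|\lambda^{-s}-\sum_{k\in\mathbb{Z}}\frac{\hat\psi_k}{\hat t_k^{\,2}+\lambda}\Bigr|
 \leq\sum_{n=1}^\infty\frac{2\lambda^{-s}}{\sinh(\pi^2n/\kappa)}\lesssim h^2\lambda^{-s}\qquad\forall\lambda>0.
\]
We use this with $\lambda=|\xi|^2$ and $\lambda=\lambda_n$ in the representation \eqref{eq:spectral}. In view of \eqref{eq:absolute}, taking the supremum over $\|f\|\leq1$ gives
\[
 \Bigl\|H_z-\sum_{k\in\mathbb{Z}}\hat\psi_kH_{\hat t_k,z}\Bigr\|\lesssim h^2.
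\]
Next, $t^{2-2s}\omega(t)\lesssim\min\{t^{1-s},t^{-2}\}$ for $t>0$. Summing geometric series, we obtain
\[
 \sum_{k\in\mathbb{Z}}\hat\psi_k\omega(\hat t_k)\lesssim1,\qquad\sum_{k\notin\mathcal{K}}\hat\psi_k\omega(\hat t_k)\lesssim h^2.
\]
Lemma~\ref{lem:splitting}, \eqref{eq:Ht_bound}, and Lemma~\ref{lem:fixed_t} thus yield
\[
 \|g_z-\hat g_{z,h}\|\lesssim h^2+\sum_{k\notin\mathcal{K}}\hat\psi_k\|H_{\hat t_k,z}\|+\sum_{k\in\mathcal{K}}\hat\psi_k\|H_{\hat t_k,z}-H_{\hat t_k,z}^h\|\lesssim h^2.\qedhere
\]
\end{proof}

\subsection{The discrete optimal control problem}

Set $\hat\bS_h\bq\coloneqq\sum_{z\in\calD}q_z\hat g_{z,h}$ and $\hat\jmath_h(\bq)\coloneqq J(\hat\bS_h\bq,\bq)$, and let $\hat\bq_h$ be the unique minimizer of $\hat\jmath_h$ in $\Qad$.

\begin{theorem}[second-order error bounds]\label{thm:second}
Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded convex polytope, let $s\in(\frac d4,1)$, and let $u_\Omega\in L^2(\Omega)$. On quasiuniform meshes and for $h$ sufficiently small,
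\[
 |\bar\bq-\hat\bq_h|+\|\bar u-\hat\bS_h\hat\bq_h\|+|j(\bar\bq)-\hat\jmath_h(\hat\bq_h)|\lesssim h^2.
\]
The constant depends on $\Omega$, $s$, $\calD$, $\Qad$, $\|u_\Omega\|$, and the quasiuniformity of the meshes, but not on $h$ or $\alpha$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:perturbation} with $\tilde g_z=\hat g_{z,h}$. By Proposition~\ref{prop:ghat}, $\max_z\|e_z\|\lesssim h^2$.
\end{proof}

\begin{remark}[on the rates]
For $d=2$ and bounded $u_\Omega$, the order $4s-2$ in Theorem~\ref{thm:main} tends to two as $s\uparrow1$, in agreement with the local problem \cite{O}; we do not claim that the constants are uniform in $s$. Theorem~\ref{thm:second} attains order two for every admissible $s$, in both dimensions, and without logarithms. For example, if $d=3$, $s=\frac45$, and $u_\Omega$ is bounded, the orders for the control in \cite{OS}, Theorem~\ref{thm:main}, and Theorem~\ref{thm:second} are $\frac1{10}-\delta$, $\frac15$, and $2$, respectively. In exchange, the assembly of $\hat\jmath_h$ involves integrals of the explicit kernel $\Phi$. We have not analyzed their approximation by quadrature.
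\end{remark}

\end{document}
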